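# The Price of the Second Broadcast: Minimax Regret When the Server Chooses the Audiences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommendation server with $K$ users, $M$ messages and $\tau$ broadcasts per timeslot, which also decides which user receives which broadcast. With one broadcast, the minimax regret over $T$ timeslots is $\Theta(\sqrt{KMT})$. For $2\le\tau=O(\log K)$, $\log M=O(K^{1/100})$ and long horizons, we show that it is
$$\Theta\Big(K\sqrt{\tau T}+\frac{K\sqrt{MT}}{(\log K)^{1/4}}\Big),$$
with no hidden logarithms. The lower bound holds for every $\tau\ge2$.

## 1 Introduction

A wireless server that can afford only a few broadcasts has two decisions to make: what to send, and who should listen to what. Song, Fragouli and Shah (2018) introduced the contextual broadcast bandit to study learning under this constraint. Their trade-off splits the users into $\tau$ random groups and competes with the best message for each group. For payoffs on a grid with a fixed step, their regret bound decreases as $1/\tau^2$.

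The benefit of a second broadcast, however, comes from grouping users by taste. Their examples of the loss caused by broadcasting allow such groups, but their learning analysis does not. We ask what it costs to learn the audiences together with the messages.

Our main contribution is to determine this cost up to constants for $\tau=O(\log K)$, and within a factor $(\log K)^{1/4}$ for all $\tau$. Nearly all of it is paid at the second broadcast. Going from $\tau=1$ to $\tau=2$ multiplies the minimax regret by $\Omega(\sqrt K/(\log K)^{1/4})$. All further bandwidth multiplies it by only $O((\log K)^{1/4})$.

The fourth root arises because the server can estimate the value of a set of messages more accurately than it can assign users to them. Our estimator uses payoffs to drive a reversible random walk, and then extrapolates the walk's return probabilities. A randomized sampling scheme runs it on all sets of $\tau$ messages at once, at a small cost in regret.

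**Related Work.** Our problem is a combinatorial semi-bandit. The best upper bound we know from earlier work is the general rate $O(K\sqrt{MT})$ of Audibert, Bubeck and Lugosi (2014); see also Kveton et al. (2015). The matching lower bounds in those works use action sets other than ours. We show that the general rate is nearly tight for two broadcasts, but can be strictly improved. Li and Li (2026) choose a cache of arms and route contexts to it, and Lu and Zhang (2026) treat contexts that form a few identical blocks. Neither places a hard limit on the arms in use, and both work up to logarithmic factors.

Kong, Valiant and Brunskill (2020) and Lee et al. (2023) show that an optimal value can be easier to estimate than an optimal policy. Maiti, Xu and Jamieson (2026) use this for pure exploration: they first select a region of actions by estimating its value, and then learn within it. We follow that outline, but must also pay for exploration and handle overlapping regions.

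The logarithmic gain in estimating an $\ell_1$ norm, and the moment-matching priors we use, are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Applying Chebyshev polynomials to reversible chains goes back at least to Carne (1985). We also borrow the confidence-bound analysis of Thompson sampling (Russo and Van Roy 2014; Bubeck and Liu 2013), the passage from Bayesian to minimax regret (Bubeck et al. 2015), and unbiased random truncation (Rhee and Glynn 2015).

## 2 System Model and Problem Formulation

**Broadcasting with Chosen Audiences.** In every timeslot, one user of each context $k\in[1:K]$ is present. The server picks an *assignment* $a_t:[1:K]\to[1:M]$ that takes at most $\tau$ distinct values, and observes each user's payoff. Payoffs lie in $[0,1]$ and are independent across users and timeslots. Message $m$ has an unknown mean $\mu(k,m)$ for user $k$. We assume no minimum gap between means.

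A *menu* is a set $S$ of $\tau$ messages. Its value is
$$F(S)=\sum_{k=1}^K f_k(S),\qquad f_k(S)=\max_{m\in S}\mu(k,m).$$
Let $S^*$ be an optimal menu and $a^*(k)$ a best message in $S^*$ for user $k$, with ties broken by a fixed rule. The learning regret is
$$R(T)=TF(S^*)-\mathbb E\sum_{t=1}^T\sum_{k=1}^K\mu(k,a_t(k)).$$
We write $R^*_\tau(T)$ for the infimum, over algorithms that know $T$, of the worst-case regret.

**Standing Assumptions.** Logarithms are natural. We fix $A\ge1$ and assume
$$K,M\ge2,\qquad \tau\le\min\{K,M\},\qquad \log M\le AK^{1/100},\qquad T\ge MK^5 .$$
This allows any polynomial number of messages. All implied constants depend only on $A$.

**Two Known Facts.** For an ordinary bandit with $J\ge2$ arms and horizon $T$, we use the following results.

* **(F1)** For 1-subgaussian rewards, the MOSS algorithm has regret at most $39\sqrt{JT}$ plus the sum of the gaps (Lattimore and Szepesvári 2020, Theorem 9.1).
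* **(F2)** For $T\ge J$, there is a prior on Bernoulli instances under which every algorithm has regret $\Omega(\sqrt{JT})$ (Auer et al. 2002).

**Problem Formulations.** We address three questions.

1. How much regret is unavoidable once $\tau\ge2$? (Section 3)
2. Can the server beat the general semi-bandit rate? (Section 4)
3. What is the resulting trade-off between regret and bandwidth? (Section 4)

## 3 The Cost of Learning the Audiences

**Illustrating Example.** We first explain the rate informally. Let $\tau=2$, and suppose that the useful menus are $M/2$ disjoint pairs. The two messages of pair $i$ give user $k$ the means $\frac12\pm\theta_{k,i}$. The best pair is then the one with the largest $\sum_k|\theta_{k,i}|$.

Suppose that the server tries each pair for $n$ timeslots. Users with $|\theta_{k,i}|\approx n^{-1/2}$ are often misassigned during the trials, which costs about $KM\sqrt n$ in total. The trials reveal each $\ell_1$ norm to accuracy about $K/\sqrt{n\log K}$. The regret is therefore about
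$$KM\sqrt n+\frac{KT}{\sqrt{n\log K}},$$
which is smallest at $n\approx T/(M\sqrt{\log K})$.

**Lower Bound.** Appendix A proves that no adaptive strategy does better.

**Theorem 1.** *For every $\tau\ge2$,*
$$R^*_\tau(T)=\Omega\Big(K\sqrt{\tau T}+\tau\sqrt{MT}+\frac{K\sqrt{MT}}{(\log K)^{1/4}}\Big).$$

## 4 Valuing a Menu Before Learning Its Audiences

### 4.1 Routine 1: Estimating a Maximum

We need an estimate of $f_k(S)$ with very small bias. Its variance may be a small power of $K$, since we will average over users.

Let $\mathsf T_d$ be the Chebyshev polynomial of the first kind of degree $d$, and put
$$Q(x)=\frac{x\,(1-\mathsf T_d(x))}{d^2(1-x)}=\sum_{j=1}^d c_jx^j .$$

**Routine 1: Random Walk on a Star**

* **Input.** An integer $d\ge1$, a window $[b,b+W]\subseteq[0,2]$, and a nonempty set $\mathcal C$ of messages. Each $m\in\mathcal C$ has an integer speed $\nu_m\ge1$ and an independent *tape* of i.i.d. Bernoulli$(\mu_m)$ payoffs.
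* **Step 1.** Set $V=\sum_{m\in\mathcal C}1/\nu_m$ and $\alpha=1/(d\sqrt V)$. Draw $u$ uniformly from the window.
* **Step 2.** Run a continuous-time walk on $\{o\}\cup(\mathcal C\times\{1,2,\dots\})$, starting at $o$. From $o$, it jumps to each $(m,1)$ at rate $\alpha$. At $(m,h)$, it reads the next entry $X$ of tape $m$ at rate $\nu_m$. It then moves to $(m,h+1)$ with probability $\frac12+\frac{X-u}8$, and otherwise to $(m,h-1)$, where $(m,0)=o$.
* **Step 3.** Perform three such walks, each of duration $d$, with the same $u$ and fresh tape entries. Let $Y_i=\sum_jc_j\mathbb I\{\text{walk $i$ is at $o$ at time $j$}\}$.
* **Output.** The value $Y=1-3Y_1Y_2+2Y_1Y_2Y_3$, and the total number $s_m$ of entries read from each tape $m$.

The walk is transient exactly when some $\mu_m$ exceeds $u$. The polynomial $Q$ lets a walk of duration $d$ detect this about as well as a walk of duration $d^2$. Appendix B proves the following.

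**Lemma 1.** *Let $g$ be the point of $[b,b+W]$ closest to $\max_{m\in\mathcal C}\mu_m$. Then*
$$|b+W\,\mathbb EY-g|\le\frac{56\sqrt V}{d},\qquad |Y|\le6\cdot64^d,\qquad \mathbb E\,4^{\sum_m s_m/\nu_m}\le e^{9d}.$$

### 4.2 Algorithm 1: Selecting a Menu

**Reduction to a Known Prior.** Replacing each payoff $r$ by a Bernoulli$(r)$ draw preserves the means, so we may assume Bernoulli payoffs. There are then finitely many deterministic policies. By the minimax theorem, $R^*_\tau(T)$ is the supremum, over finitely supported priors on $\mu$, of the least Bayesian regret. It therefore suffices to give an algorithm that knows the prior and has a regret bound independent of it.

**Algorithm 1 Description.** Put
$$\kappa=\frac{\tau+\log K}{\log^2K}.$$
We use the algorithm when $\kappa\le1/4$ and $K$ exceeds a large constant. Its parameters are
$$n=\lfloor\sqrt\kappa\,T/M\rfloor,\qquad\delta=n^{-1/2},\qquad W=K^{0.1}\delta,\qquad p=K^{-0.1},$$
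$$d=\Big\lfloor\frac{\log K}{400}\Big\rfloor,\qquad D=\lceil3(\tau+\log K)\rceil,\qquad\ell=\Big\lfloor\frac{nM}D\Big\rfloor,$$
$$\lambda=(16\log(KM))^2,\qquad\beta(s)=\delta\Big(\frac n{s+1}\Big)^{2/3}.$$

**Algorithm 1: Explore, Value, Commit**

* **Exploration phase 1.** Draw $\iota$ uniformly from $[1:nM]$. For $\iota-1$ timeslots, run Thompson sampling: play an assignment drawn from the current posterior law of $a^*$. Call the resulting history $\mathcal H$.

  Let $Z(k,m)$ be the number of samples and $\bar r(k,m)$ their mean, taken to be zero if there are none. For every user and menu, define
  $$L(k,m)=\big(\bar r(k,m)-\beta(Z(k,m))-\lambda\delta\big)_+,$$
  $$b_k(S)=\max_{m\in S}L(k,m),\qquad\mathcal C_k(S)=\{m\in S:L(k,m)\ge b_k(S)-W\}.$$

* **Exploration phase 2.** Draw a list $(S^1,a^1),\dots,(S^\ell,a^\ell)$ i.i.d. from the law of $(S^*,a^*)$ given $\mathcal H$. Make each user $k$ a *probe* independently with probability $p$, with indicator $I_k$. Draw independent integer budgets $G_{k,m}$ with $\Pr\{G_{k,m}>i\}=2^{-i}$ for $i\ge0$. Entry $j$ of the list is *admitted* for user $k$ if $\sum_{m\in\mathcal C_k(S^j)}G_{k,m}\le D$.

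  Broadcast each menu $S^j$ for $D$ timeslots. If $k$ is a probe and $j$ is admitted for $k$, serve each $m\in\mathcal C_k(S^j)$ to $k$ in $G_{k,m}$ of these timeslots, and append the payoffs to tape $(k,m)$. In all other cases serve $a^j(k)$.

* **Selection.** Choose a menu $\hat S$ maximizing the score $\hat F$ of Routine 2.

* **Exploitation phase.** Broadcast $\hat S$ until time $T$, running a separate copy of MOSS on $\hat S$ for each user.

The two exploration phases last at most $2nM\le T$ timeslots.

**Routine 2: Scoring a Menu $S$**

Let $\nu_{k,m}=|\{j:m\in\mathcal C_k(S^j)\}|$. For each probe $k$, do the following.

* Set $X_k(S)=0$ if some $m\in\mathcal C_k(S)$ has $\nu_{k,m}=0$. Also set it to zero if there is a *shortage*: for some $m\in\mathcal C_k(S)$, fewer than half of its $\nu_{k,m}$ entries are admitted.
* Otherwise, simulate Routine 1 on the tapes of user $k$, with set $\mathcal C_k(S)$, speeds $\nu_{k,m}$ and window $[b_k(S),b_k(S)+W]$. With $J_m=\lfloor2s_m/\nu_{k,m}\rfloor$, put
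  $$Y'=Y\prod_{m\in\mathcal C_k(S)}2^{J_m}\mathbb I\{G_{k,m}>J_m\},\qquad X_k(S)=Y'\,\mathbb I\{|Y'|\le K^{0.2}\}.$$

The score is
$$\hat F(S)=\sum_{k=1}^K\Big[b_k(S)+\frac{WI_k}pX_k(S)-\eta_k(S)\Big],\qquad\eta_k(S)=\frac{80}d\Big(\sum_{m\in\mathcal C_k(S)}\frac1{1+\nu_{k,m}}\Big)^{1/2}.$$

The finite tapes suffice to compute $Y'$. Without a shortage, tape $(k,m)$ has at least $G_{k,m}\nu_{k,m}/2$ entries. If the simulation runs past its end, then $J_m\ge G_{k,m}$, and so $Y'=0$. The same tapes serve all menus.

**Algorithm 1 Performance.** Appendix C proves the following bound.

**Theorem 2.** *For every $\tau$,*
$$R^*_\tau(T)=O\Big(K\sqrt{\tau T}+K\sqrt{MT}\,\min\Big\{1,\frac{\tau+\log K}{\log^2K}\Big\}^{1/4}\Big).$$

**Regret vs. Bandwidth Trade-off.** For $\tau=1$, the total payoff of a broadcast is $(\sqrt K/2)$-subgaussian, so (F1) gives regret $O(\sqrt{KMT})$. If all users are identical, any strategy is an $M$-armed bandit algorithm with $KT$ pulls, so (F2) matches this bound. Theorems 1 and 2 give the other two cases below.

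**Theorem 3.** *Under the standing assumptions,*
$$R^*_\tau(T)=\begin{cases}\Theta\big(\sqrt{KMT}\big),&\tau=1,\\[1mm] \Theta\big(K\sqrt{\tau T}+K\sqrt{MT}/(\log K)^{1/4}\big),&2\le\tau\le A\log K,\\[1mm] \Theta\big(K\sqrt{MT}\big),&\tau\ge\min\{K/4,M/2\}.\end{cases}$$

For the remaining $\tau$, our bounds differ by a factor $O((\log K)^{1/4})$, and we leave the exact rate open. The upper bound is information-theoretic: the algorithm enumerates menus, and its constants are large.

The growth with $\tau$ does not contradict the $1/\tau^2$ bound of Song, Fragouli and Shah, which concerns given groups and a fixed payoff step. Here more bandwidth gives a better benchmark, and that benchmark is harder to learn.

## Appendix A: Proof of Theorem 1

**The First Two Terms.** Give every user an independent instance from (F2) on the same $\tau$ messages, and let all other messages pay zero. The benchmark serves everyone optimally, and one user's payoffs say nothing about another's instance. This gives $\Omega(K\sqrt{\tau T})$. Similarly, giving $\tau$ users independent $M$-armed instances, with zero payoffs for everyone else, gives $\Omega(\tau\sqrt{MT})$.

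These two bounds imply the third if $K$ is bounded or $\tau\ge\min\{K/4,M/2\}$. We therefore assume that $K$ is large and $\tau\le\min\{K/4,M/2\}$. In this appendix, put
$$q=2\lceil\log_2K\rceil,\qquad n=\Big\lfloor\frac T{M\sqrt q}\Big\rfloor,\qquad\delta=n^{-1/2},\qquad\rho=\frac{\delta\sqrt q}8 .$$
Then $\delta\le K^{-2}$ and $K\rho\le1/2$.

**Two Priors.** We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best degree-$q$ approximation of $|x|$ on $[-1,1]$ has error $\Theta(1/q)$. After scaling, they give laws $\pi_0,\pi_1$ on $[-\rho,\rho]$ with equal moments up to order $q$ and
$$\mathbb E_{\pi_1}|\theta|-\mathbb E_{\pi_0}|\theta|\ge c\rho/q,$$
where $c\in(0,1]$ is universal.

Draw $\theta$ from either law, and then $n$ independent signs $z_s$ with mean $2\theta$. Relative to uniform signs, the resulting density is $\mathbb E_\theta\prod_s(1+2\theta z_s)$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
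$$4\sum_{j>q}\binom nj(2\rho)^{2j}\le4\sum_{j>q}\Big(\frac{eq}{16j}\Big)^j\le\frac43\,4^{-q}.$$
Their total variation distance is therefore at most $2^{-q}\le K^{-2}$.

**The Instance.** Reserve $\tau-2$ *private* messages. From the others, form $M'=\lfloor(M-\tau+2)/2\rfloor\ge M/4$ pairs. Label the paired messages by distinct binary strings of length $h=\lceil\log_2M\rceil$, so that partners have complementary labels. With $K'=\lfloor K/4\rfloor$, create four kinds of users.

* There are $\tau-2$ *private users*. Each gets payoff 1 from its own private message.
* There are $2h\le K/4$ *anchor users*, indexed by $(j,x)\in[1:h]\times\{0,1\}$. User $(j,x)$ gets payoff 1 from paired messages whose $j$-th bit is $x$.
* There are $K'$ *toll users*. The two messages of pair $i$ give such a user Bernoulli payoffs with means $\frac12\pm\theta_{k,i}$, where $\theta_{k,i}$ is uniform on $\{\pm\delta/8\}$.
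* There are $K'$ *signal users*, with means of the same form. Under the prior $\mathbb P_0$, all their $\theta_{k,i}$ have law $\pi_0$. Under $\mathbb P_i$, those of pair $i$ have law $\pi_1$ instead.

All $\theta_{k,i}$ are independent, and all unspecified payoffs are zero. We generate the payoffs of user $k$ on pair $i$ from one tape of signs $z$ with mean $2\theta_{k,i}$. The first message pays $(1+z)/2$ and the second pays $(1-z)/2$.

Call a timeslot *proper* if the messages sent are exactly the private messages and one pair. Only a proper timeslot can give payoff 1 to all private and anchor users. Under a proper menu, every toll and signal user can get mean at least $\frac12$, and no message gives such a user more than $\frac12+\rho$. Hence an improper timeslot has regret at least $1-K\rho\ge\frac12$.

A timeslot *touches* pair $i$ if it sends one of its messages. Let $E_i$ be the event that more than $n$ timeslots touch pair $i$.

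**Case 1: $\mathbb P_0(E_i)\le1/2$ for some $i$.** The event $E_i$ depends on the tapes of pair $i$ only through their first $n$ entries. Thus
$$\mathbb P_i(E_i)\le\tfrac12+K'K^{-2}\le\tfrac58 .$$
Toll users contribute equally to the values of all proper menus. By Hoeffding's inequality, under $\mathbb P_i$ the proper menu with pair $i$ beats every other proper menu by at least $cK'\rho/(2q)$, except with probability at most
$$M\exp\big(-c^2K'/(8q^2)\big)\le\tfrac18 .$$
So with probability at least $1/4$, at least $T-n\ge T/2$ timeslots each lose at least $cK'\rho/(2q)$. The regret is
$$\Omega(TK\rho/q)=\Omega\big(K\sqrt{MT}\,q^{-1/4}\big).$$

**Case 2: $\mathbb P_0(E_i)>1/2$ for all $i$.** We work under $\mathbb P_0$. Call toll user $k$ *undecided* on pair $i$ if the signs revealed so far on its tape have a sum of absolute value at most $4\sqrt n$. The posterior log-odds for the sign of $\theta_{k,i}$ then have absolute value at most
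$$4\sqrt n\,\log\frac{1+\delta/4}{1-\delta/4}\le4 .$$
Each sign therefore has posterior probability at least $1/56$, and the wrong message loses $\delta/4$.

Consequently, the conditional expected regret of a proper timeslot is at least
$$\frac\delta{224}\sum_{i\text{ touched}}\big|\{k:k\text{ is undecided on }i\}\big| .$$
The same bound holds for an improper timeslot, because this expression is at most $\delta\tau K/224\le\frac12$.

By Kolmogorov's inequality, with probability at least $8/9$ the first $n$ partial sums of a toll tape all have absolute value at most $3\sqrt n+n\delta/4\le4\sqrt n$. If this event and $E_i$ both occur, then $(k,i)$ is counted in at least $n$ timeslots. The regret is therefore at least
$$\frac{\delta n}{224}K'M'\Big(\frac12-\frac19\Big)=\Omega(KM\sqrt n)=\Omega\big(K\sqrt{MT}\,q^{-1/4}\big).\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

**The Polynomial.** On $[0,1]$ we have $0\le1-\mathsf T_d(x)\le\min\{2,d^2(1-x)\}$, and $\mathsf T_d'(1)=d^2$. Hence $Q(1)=1$ and, for $\theta>0$,
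$$0\le Q(e^{-\theta})\le\min\Big\{1,\frac2{d^2(e^\theta-1)}\Big\}\le\min\Big\{1,\frac2{d^2\theta}\Big\}.\tag{1}$$

The Chebyshev recurrence shows that the absolute coefficients of $\mathsf T_d$ sum to at most $3^d$. Each coefficient of $(1-\mathsf T_d)/(1-x)$ is a partial sum of coefficients of $1-\mathsf T_d$. Thus $\sum_j|c_j|\le(1+3^d)/d\le4^d$, which gives $|Y|\le6\cdot64^d$.

**The Walk.** Fix $u$. Every tape entry is fresh when it is read, so the three walks are independent copies of one Markov chain. On leg $m$, it steps up with probability $p_m=\frac12+\frac{\mu_m-u}8$. The chain has bounded rates and is reversible for the measure
$$w(o)=1,\qquad w(m,h)=\frac\alpha{\nu_m(1-p_m)}\Big(\frac{p_m}{1-p_m}\Big)^{h-1}.$$
By the spectral theorem in $\ell^2(w)$, its probability of being at $o$ at time $t$ is $\int e^{-\theta t}\,d\omega(\theta)$, for a probability measure $\omega$ on $[0,\infty)$. Therefore
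$$y:=\mathbb E[Y_1\mid u]=\int Q(e^{-\theta})\,d\omega(\theta)\in[0,1].$$
Write $v=\max_m\mu_m$, $\gamma=|u-v|$ and $\eta=\sqrt V/d$.

* **Suppose $u>v$.** The total mass of $w$ is
  $$1+\sum_m\frac\alpha{\nu_m(1-2p_m)}\le1+\frac{4\alpha V}\gamma .$$
  Constant functions then lie in $\ell^2(w)$ and in the kernel of the generator, so $\omega(\{0\})$ is at least the reciprocal of this mass. Since $y\ge\omega(\{0\})$, we get $1-y\le4\eta/\gamma$.

* **Suppose $u<v$.** After entering the leg of a best message, the walk never returns with probability $(2p_m-1)/p_m\ge\gamma/4$. Its expected total time at $o$, which equals $\int\theta^{-1}d\omega$, is thus at most $4/(\alpha\gamma)$. By (1), $y\le8/(d^2\alpha\gamma)=8\eta/\gamma$.

**The Bias.** Let $\psi(y)=3y^2-2y^3$, so that $\mathbb E[Y\mid u]=1-\psi(y)$. On $[0,1]$ we have $0\le\psi(y)\le\min\{1,3y^2\}$ and $1-\psi(y)=\psi(1-y)$. In both cases,
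$$\big|\mathbb E[Y\mid u]-\mathbb I\{u<v\}\big|\le\min\{1,192\eta^2/\gamma^2\}.$$
The integral of the right side over $u\in\mathbb R$ is $4\sqrt{192}\,\eta\le56\eta$. Since $g=b+\int_b^{b+W}\mathbb I\{u<v\}\,du$, the bias bound follows.

**The Entries Read.** While the walk is on leg $m$, the running value of $\sum_ms_m/\nu_m$ increases by $1/\nu_m$ at rate $\nu_m$. By convexity, $\nu(4^{1/\nu}-1)\le3$ for $\nu\ge1$. Hence $e^{-3t}4^{\sum_ms_m(t)/\nu_m}$ is a supermartingale. The three walks have total duration $3d$, which gives the last claim. $\blacksquare$

## Appendix C: Proof of Theorem 2

Fix a prior; expectations below include the draw of $\mu$. We split the regret as
$$R(T)\le R_1(T)+R_2(T)+R_3(T)+R_4(T).$$
The terms $R_1$ and $R_2$ come from the two exploration phases. The term $R_3=T\,\mathbb E[F(S^*)-F(\hat S)]$ comes from selecting the menu, and $R_4$ from assigning users within it. By (F1), $R_4(T)=O(K\sqrt{\tau T})$.

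**A Confidence Envelope.** Generate the phase 1 payoffs of each $(k,m)$ from a separate infinite i.i.d. sequence. Let $\bar r^{(s)}(k,m)$ be its running means, with $\bar r^{(0)}=0$. Define
$$\xi(k,m)=\sup_{s\ge0}\big(|\bar r^{(s)}(k,m)-\mu(k,m)|-\beta(s)\big)_+ .$$
We claim that for any $n\ge1$ and $x\ge1$,
$$\Pr\{\xi(k,m)>x\delta\mid\mu\}=O(e^{-\sqrt x/4}).\tag{2}$$

The term $s=0$ vanishes because $\beta(0)\ge1$. Consider a block $2^j\le s<2^{j+1}$, and put $v=2^{j+1}/n$. A violation in this block requires a centered partial sum of absolute value at least $(vn/2)\,\delta\,(x+v^{-2/3})$. By Hoeffding's maximal inequality, this has probability at most
$$2\exp\big(-(x^2v+v^{-1/3})/2\big)=2\exp\big(-\sqrt x\,(z+z^{-1/3})/2\big),\qquad z=vx^{3/2}.$$
Since $z+z^{-1/3}\ge1$, this is at most $2e^{-\sqrt x/4}e^{-(z+z^{-1/3})/4}$. The values of $z$ form a geometric sequence with ratio 2, so summing over blocks proves (2).

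**Bounding $R_1$.** Imagine running Thompson sampling for all $nM$ timeslots. Let $\bar r_t(k,m)$ and $\beta_t(k,m)$ be the empirical mean and the width $\beta(Z(k,m))$ before timeslot $t$. Let $N_m$ be the number of times a fixed user $k$ receives $m$, so that $\sum_mN_m=nM$. For $\sigma\in\{1,4/3\}$, concavity gives
$$\sum_{t\le nM}\beta_t(k,a_t(k))^\sigma=\delta^\sigma\sum_m\sum_{s=1}^{N_m}(n/s)^{2\sigma/3}\le9\delta^\sigma nM.\tag{3}$$

Given the past, $a_t$ and $a^*$ have the same law. Since $a^*$ is a function of $\mu$, (2) gives $\mathbb E\,\xi(k,a^*(k))=O(\delta)$. Therefore
$$\mathbb E\,\mu(k,a^*(k))\le\mathbb E\,(\bar r_t+\beta_t)(k,a_t(k))+O(\delta).$$
Moreover,
$$\sum_{t\le nM}(\bar r_t-\mu)(k,a_t(k))\le nM\delta+\sum_m\sum_{s\ge1}\big(\bar r^{(s)}(k,m)-\mu(k,m)-\delta\big)_+ .$$
By Hoeffding's inequality, the term indexed by $s$ has expectation at most $s^{-1/2}e^{-2s\delta^2}$. The double sum thus has expectation $O(M/\delta)=O(nM\delta)$.

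Together with (3), these bounds show that the $nM$ timeslots have regret $O(KnM\delta)$. Every timeslot has nonnegative regret, so
$$R_1(T)=O(KM\sqrt n).$$

This argument holds for every $n\ge1$. Taking $n=\lceil T/M\rceil$ recovers the general bound $O(K\sqrt{MT})$, which proves the theorem if $\kappa>1/4$ or $K$ is bounded. From now on, $K$ is large and $\kappa\le1/4$. In particular, $\tau\le\log^2K$, $n\ge K^4$ and $W\le1/d\le1$.

**What Phase 1 Provides.** Let $a'$ be a fresh posterior draw given $\mathcal H$. Jointly with $\mu$ and $\mathcal H$, it is distributed as the Thompson action at the uniform time $\iota$. Its expected one-timeslot regret is therefore $O(K\delta)$. By (3) and the equality of the conditional laws of $a'$ and $a^*$,
$$\mathbb E\,\beta\big(Z(k,a(k))\big)^{4/3}\le9\delta^{4/3}\qquad\text{for }a\in\{a',a^*\}.$$

Let $\zeta=(\max_{k,m}\xi(k,m)-\lambda\delta)_+$. By (2), a union bound and the choice of $\lambda$,
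$$\mathbb E\zeta=O(\delta/K),\qquad\mathbb E\zeta^{4/3}=O(\delta^{4/3}).$$
Put $e(k,m)=(\mu(k,m)-L(k,m))_+$. The definitions give
$$L(k,m)\le\mu(k,m)+\zeta,\qquad e(k,m)\le2\beta(Z(k,m))+2\lambda\delta+\zeta .$$
Thus $\mathbb E\,e(k,a(k))^{4/3}=O((\lambda\delta)^{4/3})$ for $a\in\{a',a^*\}$. Write $e_k^*=e(k,a^*(k))$. Since $\lambda=O(K^{1/50})$,
$$\mathbb E\,e(k,a'(k))=O(W),\qquad\mathbb E\big[e_k^*\,\mathbb I\{e_k^*>W\}\big]\le\frac{\mathbb E(e_k^*)^{4/3}}{W^{1/3}}=O(\delta K^{-1/150}).\tag{4}$$

**Bounding $R_2$.** Serving $a^j$ costs $O(K\delta)$ per timeslot in expectation. A probe may instead receive some $m\in\mathcal C_k(S^j)$, for which
$$\mu(k,m)\ge b_k(S^j)-W-\zeta\ge\mu(k,a^j(k))-e(k,a^j(k))-W-\zeta .$$
The indicator $I_k$ is independent of these quantities. By (4), the probes add $O(KpW)=O(K\delta)$ per timeslot. The phase has at most $nM$ timeslots, so $R_2(T)=O(KM\sqrt n)$.

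**Bounding $R_3$.** Let $g_k(S)$ be the point of $[b_k(S),b_k(S)+W]$ closest to $\max_{m\in\mathcal C_k(S)}\mu(k,m)$. We bound four sources of error.

*(a) The window.* We claim that
$$g_k(S)\le f_k(S)+\zeta\quad\text{for all }S,\qquad g_k(S^*)\ge f_k(S^*)-e_k^*\,\mathbb I\{e_k^*>W\}.\tag{5}$$
The first inequality follows from $b_k(S)\le f_k(S)+\zeta$.

For the second, abbreviate $f=f_k(S^*)$ and $b=b_k(S^*)$. We have $g_k(S^*)\ge b\ge f-e_k^*$, which settles the cases $f\le b$ and $e_k^*>W$. In the remaining case, $f\in(b,b+W]$ and $L(k,a^*(k))\ge f-W>b-W$. Thus $a^*(k)\in\mathcal C_k(S^*)$ and $g_k(S^*)=f$.

*(b) Bias.* Condition on $\mathcal G=(\mu,\mathcal H,\text{the list})$. Regard the phase 2 tapes as initial segments of infinite i.i.d. sequences, independent of the budgets and the probe indicators. Define $X_k(S)$ for every user as if it were a probe, so that it is independent of $I_k$. We claim that
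$$\big|b_k(S)+W\,\mathbb E[X_k(S)\mid\mathcal G]-g_k(S)\big|\le\eta_k(S)+O(\delta K^{-0.05}).\tag{6}$$

If some $m\in\mathcal C_k(S)$ has $\nu_{k,m}=0$, the left side is at most $W\le1/d\le\eta_k(S)$.

Otherwise, define $Y$ and $Y'$ on the infinite tapes. Since $1/\nu\le2/(1+\nu)$ for $\nu\ge1$, the bias in Lemma 1 is at most $\eta_k(S)$. Averaging over the budgets gives $\mathbb E[Y'\mid\mathcal G]=\mathbb E[Y\mid\mathcal G]$ and
$$\mathbb E[Y'^2\mid\mathcal G]=\mathbb E\big[Y^2\,2^{\sum_mJ_m}\mid\mathcal G\big]\le36\cdot4096^d\,e^{9d}\le36K^{0.045}.$$

Next, $\mathbb E(3/2)^{G_{k,m}}=3$, so a given entry of the list fails to be admitted with probability at most $3^\tau(2/3)^D\le1/K$. By Markov's inequality and a union bound over $\mathcal C_k(S)$, a shortage has probability at most $2\tau/K$. Truncation and shortages therefore change the mean of $Y'$ by at most
$$\frac{36K^{0.045}}{K^{0.2}}+K^{0.2}\cdot\frac{2\tau}K=O(K^{-0.15}).$$
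Multiplying by $W$ proves (6).

*(c) Fluctuations.* Given $\mathcal G$ and a fixed menu $S$, the variables $WI_kX_k(S)/p$ are independent across users and bounded in absolute value by $\delta K^{0.4}$. Let $\Phi=\max_S|\hat F(S)-\mathbb E[\hat F(S)\mid\mathcal G]|$. There are at most $M^\tau$ menus, so the subgaussian maximal inequality gives
$$\mathbb E\Phi\le\delta K^{0.4}\sqrt{2K\log(2M^\tau)}=O(\delta K^{0.95}).\tag{7}$$

*(d) The penalty of the optimal menu.* Put $S^0=S^*$. Given $\mathcal H$, the map $\mathcal C_k$ is fixed and the menus $S^0,\dots,S^\ell$ are i.i.d. Let $\tilde\nu_m$ count the indices $j\in\{0,\dots,\ell\}$ with $m\in\mathcal C_k(S^j)$. Then
$$\sum_{j=0}^\ell\ \sum_{m\in\mathcal C_k(S^j)}\frac1{\tilde\nu_m}\le M .$$
For $m\in\mathcal C_k(S^0)$ we have $\tilde\nu_m=1+\nu_{k,m}$. By exchangeability, the term $j=0$ has expectation at most $M/(\ell+1)\le D/n$. Jensen's inequality now gives
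$$\mathbb E\,\eta_k(S^*)\le80\,\delta\sqrt D/d=O(\delta\sqrt\kappa).\tag{8}$$

*Combining the four errors.* By (6), simultaneously for all $S$,
$$\sum_k\big(g_k(S)-2\eta_k(S)\big)-\Phi-O(\delta K^{0.95})\le\hat F(S)\le\sum_kg_k(S)+\Phi+O(\delta K^{0.95}).$$
Using $\hat F(\hat S)\ge\hat F(S^*)$ and (5), we obtain
$$F(S^*)-F(\hat S)\le\sum_k\big(e_k^*\,\mathbb I\{e_k^*>W\}+2\eta_k(S^*)\big)+K\zeta+2\Phi+O(\delta K^{0.95}).$$
Take expectations and apply (4), (7) and (8). Since $\kappa\ge1/\log K$, every term is $O(K\delta\sqrt\kappa)$. Hence $R_3(T)=O(KT\sqrt{\kappa/n})$.

Adding the four regret terms and substituting $n=\lfloor\sqrt\kappa\,T/M\rfloor$ gives
$$R(T)=O\Big(KM\sqrt n+KT\sqrt{\kappa/n}+K\sqrt{\tau T}\Big)=O\Big(\kappa^{1/4}K\sqrt{MT}+K\sqrt{\tau T}\Big).$$
The constants do not depend on the prior, so the same bound holds for $R^*_\tau(T)$. $\blacksquare$
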